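# Denoising diffusion probabilistic models pay for the intrinsic dimension on every support

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wei and Chen showed that the number of steps needed by the denoising diffusion probabilistic model (DDPM) is at most nearly linear in the metric entropy of the data support. Their guarantee ignores all other geometry, so one may hope to improve it for subspaces, manifolds, sparse vectors or well-designed latent codes. We prove that no support allows this beyond logarithmic factors, even with exact scores. Let $\mathcal X\subset\mathbb R^d$ be any bounded set, and let $k$ be its doubling dimension at the scales that the terminal noise resolves. For every schedule with bounded relative steps and at most $ck$ iterations, some distribution on $\mathcal X$ makes the DDPM incur total variation error $0.99$. For the usual $N$-step schedules, the worst-case error over distributions on $\mathcal X$ is $\min\{1,k/N\}$ up to logarithmic factors. The hard targets place Zipf-type weights on a nearly regular simplex, which we find inside every such set.

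## 1 Introduction

The denoising diffusion probabilistic model (DDPM) of Ho et al. (2020) evaluates one score function per step, and in practice it takes far fewer steps than there are coordinates in the data. A leading explanation is that the sampler adapts to low-dimensional structure (Li and Yan, 2024a; Potaptchik et al., 2024).

Huang, Wei and Chen (2024), henceforth HWC, proved a very general statement of this kind. If the support has metric entropy $\widetilde O(k)$, then $\widetilde O(k/\varepsilon^2)$ steps give KL error $\varepsilon^2$. Liang et al. (2025) then showed that $\widetilde O(k/\varepsilon)$ steps give total variation (TV) error $\varepsilon$. Information-theoretic refinements appear in Aghapour and Bayraktar (2026) and Wainwright (2026).

The assumption of HWC concerns only the support. It covers subspaces, manifolds, doubling sets, sparse vectors and their unions, and charges each the same price per unit of entropy. A single hard example cannot tell us whether this is right, since the example may live on an unusually bad set. We therefore ask whether there is *any* support on which the DDPM is substantially faster than its metric entropy suggests.

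**Main contributions.** We show that there is none. The following hold with exact scores, for the law of the output, and for every support of intrinsic dimension $k$.

- With $N\le ck$ steps, the worst-case TV error is close to one, for every schedule with bounded relative steps (Theorem 1). No logarithmic factor is lost.
- For schedules of the kind used in the upper bounds, the worst-case TV error is $\widetilde\Theta(\min\{1,k/N\})$ (Theorem 2 and Corollary 1). Thus $k/\varepsilon$ is the iteration complexity on each support separately.

The mechanism is as follows. Every support contains a nearly regular simplex with $e^{\Omega(k)}$ vertices. On such a simplex the posterior stays diffuse for a long time, and then collapses onto one vertex within $O(1)$ units of signal-to-noise ratio. Zipf-type weights spread the time of this collapse over an interval of length $\Omega(k)$, and the sampler must resolve that whole interval.

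**Earlier lower bounds.** The optimality discussion in HWC rests on Chen et al. (2023) and Benton et al. (2024). Those bounds concern the divergence between path measures, which only bounds the output error from above. For the output, Jiao et al. (2025) proved a KL bound $\Omega(d/N^2)$ for a Gaussian target, which forces only $\sqrt d$ steps. Aghapour and Bayraktar (2026) report experiments suggesting that the true dependence may be sublinear.

Xun and Price (2026), Wang and Zhang (2026) and Chen et al. (2026) prove query lower bounds for arbitrary samplers. They use specially constructed random codebooks, and they require the sampler to tolerate adversarial score errors. Their results therefore do not bound the error of the DDPM run on exact scores. The last two papers spread the mass over codebooks of many sizes, which is a form of Zipf weighting and the closest precedent for our targets. The collapse phenomenon itself was described by Biroli et al. (2024).

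**Notation.** We write $f\lesssim g$ or $f=O(g)$ when $|f|\le Cg$ for a universal constant $C$, and a tilde hides logarithmic factors. The constants $c,C>0$ may change from line to line, and subscripts show what they depend on. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $Z,Z_n$ denote independent standard Gaussian vectors.

## 2 Preliminaries

**The DDPM sampler.** Let $X\sim p_{\mathsf{data}}$ and $X_t=e^{-t}X+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$. We index time by the signal-to-noise ratio (SNR) $s=e^{-2t}/\sigma_t^2$. The rescaled variable $e^{-t}X_t/\sigma_t^2$ has the law $q_s$ of $sX+\sqrt sZ$. Given its value $u$, the posterior of $X$ is proportional to
$$\exp\big(\langle x,u\rangle-s|x|^2/2\big)\,p_{\mathsf{data}}(\mathrm dx).$$
Write $m_s(u)$ and $\Sigma_s(u)$ for its mean and covariance, and put $V=\mathrm{Tr}\,\Sigma$ and $F=\|\Sigma\|_{\mathrm F}^2$.

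Fix a schedule $0=s_0<s_1<\dots<s_N=S$, and let $h_n=s_{n+1}-s_n$. Early stopping at time $\delta$ corresponds to $S=1/(e^{2\delta}-1)$. In these variables, the original DDPM update with exact scores is (HWC, Appendix A)
$$U_0=0,\qquad U_{n+1}=U_n+h_n\,m_{s_n}(U_n)+\sqrt{h_n}\,Z_n. \tag{1}$$
We denote the law of this chain by $P$ and the law of $U_N$ by $p_{\mathsf{out}}$. A subscript $n$ means evaluation at $(s_n,U_n)$.

The first step in (1) plays the role of the initialization. The customary choice $U_1\sim\mathcal N(0,s_1(1+s_1)I_d)$ changes $p_{\mathsf{out}}$ by $O(R\sqrt{s_1}+\sqrt d\,s_1)$ in TV when $|X|\le R$. This is exponentially small in the forward horizon.

**The ideal chain.** Let $Q$ be the law of $U_n=s_nX+B_{s_n}$, where $B$ is a Brownian motion. This Markov chain has the correct marginals. Its transition is (1) with the posterior mean replaced by a posterior sample.

Under $Q$ the sequence $m_n$ is a martingale. Comparing $m_{n+1}$ with the best linear estimator based on the new increment gives
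$$\mathbb E_Q\big[|m_{n+1}|^2\mid U_n\big]-|m_n|^2=V_n-\mathbb E_Q[V_{n+1}\mid U_n]\ \ge\ h_n\mathrm{Tr}\big(\Sigma_n^2(I+h_n\Sigma_n)^{-1}\big). \tag{2}$$

## 3 Main results

### 3.1 Assumptions and key quantities

#### 3.1.1 Intrinsic dimension of the support

Throughout, $\mathcal X$ is an arbitrary nonempty Borel subset of the centered ball of radius $R$ in $\mathbb R^d$.

**Definition 1 (Intrinsic dimension).** Let $\mathsf{Ent}(\rho)$ be the logarithm of the largest number of points of $\mathcal X$ that lie in one ball of radius $\rho$ and are pairwise more than $\rho/2$ apart. The intrinsic dimension of $\mathcal X$ at terminal SNR $S$ is
$$k:=\sup_{\rho>0}\ \min\{\mathsf{Ent}(\rho),\,S\rho^2\}.$$

Up to constants, $\sup_\rho\mathsf{Ent}(\rho)$ is the doubling dimension. The term $S\rho^2$ discounts the scales that the terminal noise hides.

Up to a logarithm, $k$ is also the metric entropy. If $N^{\mathsf{cover}}(\rho)$ is the covering number of $\mathcal X$ at radius $\rho$, then for all $\varepsilon_0>0$,
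$$k\le\max\{\log N^{\mathsf{cover}}(\varepsilon_0),\,16S\varepsilon_0^2\},\qquad \log N^{\mathsf{cover}}\big(\sqrt{(k+1)/S}\big)\lesssim k\log(2+R^2S). \tag{3}$$
For the first bound, treat $\rho\ge4\varepsilon_0$ and $\rho<4\varepsilon_0$ separately. For the second, note that $\mathsf{Ent}(\rho)\le k$ whenever $S\rho^2>k$. The part of $\mathcal X$ in a ball of such a radius is then covered by $e^k$ balls of half the radius, and we iterate starting from radius $R$.

The following examples come from standard packing estimates.

- *Subspaces and manifolds.* The unit ball of an $m$-dimensional subspace has $k\asymp m$ once $S\ge m$. Every $m$-dimensional $C^1$ submanifold has $k\gtrsim m$ for large $S$.
- *Sparse vectors.* The $m$-sparse unit vectors have $k\asymp m\log(ed/m)$ once $S\ge m\log(ed/m)$.
- *Latent codes.* Any $M$ points with pairwise distances in $[1,D]$ have $k\gtrsim\log M/\log(4D)$ once $S\ge\log M$.

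#### 3.1.2 Discretization time points

**Definition 2.** A schedule has *mesh* $\kappa$ if $s_1\le\kappa/R^2$ and $h_n\le\kappa s_n$ for all $n\ge1$. For $K\ge1$, it is also *$K$-balanced* if each interval $[s,2s]$ with $s>0$ contains at most $K/\kappa$ grid points.

For a large forward horizon, the mesh is bounded by a constant multiple of the parameter that HWC call $\kappa$. Their condition $\kappa\le0.9$ thus gives a bounded mesh.

Every schedule is balanced with $K=\max\{1,\kappa N\}$, which is polylogarithmic in the usual regime $\kappa=\widetilde O(1/N)$. The two-phase schedule of HWC has $K=O(1)$ when its horizon is of order $\log(1/\delta)$.

### 3.2 Lower bounds for DDPM

For a given support and schedule, define
$$\mathsf{Err}:=\sup\big\{\mathsf{TV}(q_S,p_{\mathsf{out}}):\ p_{\mathsf{data}}(\mathcal X)=1\big\}.$$
The schedule may be designed with full knowledge of $\mathcal X$.

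**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is $c_{\varepsilon,\kappa}>0$ with the following property. For every $\mathcal X$ and every schedule with mesh $\kappa$,*
$$N\le c_{\varepsilon,\kappa}\,k\quad\Longrightarrow\quad\mathsf{Err}\ge1-\varepsilon.$$

The next result describes the error beyond this threshold.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For every $\mathcal X$ and every $K$-balanced schedule with mesh $\kappa$ such that $\min\{k,1/\kappa\}\ge CK^7$,*
$$\mathsf{Err}\ge cK^{-7}\min\{1,\kappa k\}.$$

Upper bounds of the matching form are known (Liang et al., 2025; Aghapour and Bayraktar, 2026). Appendix B proves the following version, so that both directions use the same definitions.

**Proposition 1.** *If the mesh is $\kappa\le1$, then $\mathsf{Err}\lesssim\kappa(k+1)\log(2+R^2S)$.*

Now take the geometric schedule $s_n=S(1+\kappa)^{n-N}$ for $n\ge1$, with the least $N$ such that $s_1\le\kappa/R^2$. It is $2$-balanced and has $N\asymp\kappa^{-1}\log(R^2S/\kappa)$.

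**Corollary 1.** *For every support with $k\ge C$, the geometric schedule with $\kappa\le1/C$ satisfies*
$$\min\{1,\kappa k\}\ \lesssim\ \mathsf{Err}\ \lesssim\ \kappa k\log(2+R^2S).$$
*In particular, for all small $\varepsilon$, worst-case accuracy $\varepsilon$ takes $\widetilde\Theta(k/\varepsilon)$ steps.*

We note three consequences.

- *Room for improvement in HWC.* By Pinsker's inequality, the lower bounds also apply to KL error $\varepsilon^2$. On any support, and for the usual schedules, the bound $\widetilde O(k/\varepsilon^2)$ can be improved by at most a factor $\widetilde O(1/\varepsilon)$. For sparse vectors, the factor $\log(d/m)$ is necessary.
- *Encoders.* Embed $M$ items with a bounded ratio between the largest and smallest distances, and take $S$ large enough to tell them apart. Whatever the embedding, some choice of item frequencies forces $\Omega(\log M)$ steps.
- *Minkowski dimension.* HWC (Section 4.1) suggest that it can replace their covering condition. It cannot. The union of an $m$-dimensional unit ball with $\{\pm1\}^d$, where $d=m^2$, has Minkowski dimension $m$. For $S\ge1$ it has $k\asymp m^2$, so it requires $\Omega(m^2)$ steps.

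## 4 Main analysis (Proofs of Theorems 1 and 2)

All lemmas in this section are proved in Appendix A.

### 4.1 Reduction to a nearly regular simplex

The support enters only through the following lemma, which is in the spirit of metric Ramsey theory (Bartal et al., 2005).

**Lemma 1.** *Let $0<\eta\le0.004$ and $k\ge C\eta^{-3}$, and let $M$ be an integer with $2\le M\le e^{\eta^2k/128}$. There are $z\in\mathbb R^d$, $r\in[\sqrt{k/(32S)},2R]$ and points $z+rx_1,\dots,z+rx_M\in\mathcal X$ such that*
$$\big|\langle x_i,x_j\rangle-\mathbf 1\{i=j\}\big|\le\eta\qquad\text{for all }i,j. \tag{4}$$

The recursion (1) is equivariant under $x\mapsto(x-z)/r$, $s\mapsto r^2s$, $U\mapsto r(U-sz)$. We may therefore work with targets $\sum_iw_i\delta_{x_i}$. With $H:=\log M$, the rescaled schedule satisfies
$$S\ge100H,\qquad h_n\le\kappa(s_n+4), \tag{5}$$
and the number of grid points in an interval $[s,2s]$ obeys the same bound as before.

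By (4), $1\le|x_i-x_j|^2\le3$ for $i\neq j$. Hence, for any weights,
$$\text{nearest-neighbor decoding at SNR }s\text{ errs with probability at most }Me^{-s/8}. \tag{6}$$

Put $\ell_i=\langle x_i,U\rangle-s|x_i|^2/2$. For $\alpha\in[0.99,1]$, the *$\alpha$-chain* is (1) with the posterior replaced by the probability vector $p_i\propto w_ie^{\alpha\ell_i}$. The DDPM is the case $\alpha=1$. Once such a chain strongly favors one vertex, it tends to stay there, whatever the step sizes.

**Lemma 2.** *Fix a vertex $i$, and let $\psi_n=(1-p_i)/p_i$ at step $n$ of an $\alpha$-chain. For $0<\omega\le1/10$,*
$$\mathbb P\big(\psi_j>\omega e^{-(s_j-s_n)/10}\text{ for some }j\ge n\ \big|\ U_n\big)\le(\psi_n/\omega)^{1/10}.$$

### 4.2 Proof of Theorem 1

We draw the weights at random and show that the output law barely depends on them. Set
$$\epsilon=\varepsilon/6,\qquad\eta=10^{-5}\epsilon^{10},\qquad M=\lfloor e^{\eta^2k/128}\rfloor,\qquad1-\alpha=\frac{2\log(2/\epsilon)}{H}.$$
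Since $1\le N\le c_{\varepsilon,\kappa}k$, we may assume that $k$ is as large as we like. In particular, $\alpha\ge0.99$.

**Step 1: Stable weights.** Let $W_1,\dots,W_M$ be independent. Each is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $y^{-1-\alpha}\mathrm dy$. Take $w_i=W_i/\sum_jW_j$.

Let $(\xi_l)$ be the points of one such process divided by their sum. A size-biased pick from $(\xi_l)$ has the $\mathrm{Beta}(1-\alpha,\alpha)$ law (Pitman and Yor, 1997). That is, for $g\ge0$,
$$\mathbb E\sum_lg(\xi_l)=\frac{\sin\pi\alpha}{\pi}\int_0^1g(y)\,y^{-1-\alpha}(1-y)^{\alpha-1}\,\mathrm dy.$$
The prefactor is at most $1-\alpha$. So for $a>0$ and $y_0\le1/2$,
$$\mathbb E\sum_l\min\{1,a\xi_l^2\}\lesssim(1-\alpha)\sqrt a,\qquad\mathbb E\sum_l\xi_l\mathbf 1\{\xi_l\le y_0\}\le2y_0^{1-\alpha}. \tag{7}$$

We next use an invariance familiar from spin glass theory (Ruelle, 1987). Multiplying the points of the $i$-th process by $e^{\ell_i}$ multiplies its intensity by $e^{\alpha\ell_i}$. Superposing the $M$ processes shows that, at any fixed $(s,U)$, the posterior has the law of
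$$\sum_l\xi_l\,\delta_{x_{I_l}},\qquad I_l\overset{\text{i.i.d.}}{\sim}\bar p,\qquad\bar p_i\propto e^{\alpha\ell_i}, \tag{8}$$
where $(I_l)$ is independent of $(\xi_l)$.

Let $\bar m$ and $\bar V$ be the mean and the trace of the covariance of $\bar p$. Let $m^W$ be the true posterior mean. In the representation (8), $\mathbb E[|m^W-\bar m|^2\mid\xi]=\bar V\sum_l\xi_l^2$. The map $y\mapsto\min\{1,y\}$ is concave and subadditive, so (7) gives
$$\mathbb E_W\min\{1,a|m^W-\bar m|^2\}\lesssim(1-\alpha)\sqrt{a\bar V}. \tag{9}$$

**Step 2: Comparison with a chain that ignores the weights.** Let $\bar P$ be the law of the $\alpha$-chain with uniform weights, whose drift is $\bar m$. Let $P^W$ be the law of the DDPM for the weights $w$.

**Lemma 3.** *With $\bar P$-probability at least $1-2\epsilon$, we have $\sum_nh_n\bar V_n\le C_{\epsilon,\kappa}H$.*

Consider the path functional $\mathcal E=\sum_nh_n|m_n^W-\bar m_n|^2$. For fixed $W$, define a hybrid chain $P'$. It uses $m^W$ at step $n$ if the partial sum of $\mathcal E$ through $n$ is at most $\epsilon^2$, and it uses $\bar m$ otherwise.

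The chain rule gives $\mathsf{KL}(\bar P\|P')\le\epsilon^2/2$, so $\mathsf{TV}(\bar P,P')\le\epsilon/2$. Coupling with common noise gives $\mathsf{TV}(P',P^W)\le P'(\mathcal E>\epsilon^2)$. Therefore
$$\mathsf{TV}(P^W,\bar P)\le\epsilon+\bar P(\mathcal E>\epsilon^2).$$

Under $\bar P$ the path is independent of $W$. Given the path, (9) and Cauchy–Schwarz yield
$$\mathbb P_W(\mathcal E>\epsilon^2)\le\sum_n\mathbb E_W\min\Big\{1,\frac{h_n|m_n^W-\bar m_n|^2}{\epsilon^2}\Big\}\lesssim\frac{1-\alpha}{\epsilon}\Big(N\sum_nh_n\bar V_n\Big)^{1/2}.$$
By Lemma 3, if $c_{\varepsilon,\kappa}$ is small enough,
$$\mathbb E_W\,\mathsf{TV}(P^W,\bar P)\le3\epsilon+C_{\epsilon,\kappa}\sqrt{N/H}\le4\epsilon. \tag{10}$$

**Step 3: Putting the pieces together.** Let $\bar w$ be the law of the decoded vertex at the end of the chain $\bar P$. It does not depend on $W$. Apply (8) at $(s,U)=(0,0)$, and then (7) and $\mathbb Ew_i=1/M$, to get
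$$\mathbb E\sum_i\min\{w_i,\bar w_i\}\le\mathbb E\sum_iw_i\mathbf 1\{w_i\le M^{-1/2}\}+\sum_i\bar w_i\,\mathbb P(w_i>M^{-1/2})\le\epsilon+M^{-1/2}.$$
By (6), the law of the decoded vertex under $q_S$ is within $Me^{-S/8}$ of $w$. Together with (5) and (10), this gives, for large $k$,
$$\mathbb E_W\,\mathsf{TV}(q_S,p_{\mathsf{out}})\ge1-5\epsilon-M^{-1/2}-Me^{-S/8}\ge1-\varepsilon.$$
Some realization of the weights therefore has error at least $1-\varepsilon$. ∎

### 4.3 Proof of Theorem 2

We compute the leading term of the weak error, in the manner of Talay and Tubaro (1990), with remainders that do not grow with $k$.

Let $c_1,c_2$ be small universal constants, chosen in that order. Set
$$\eta=c_1/K,\qquad M=\Big\lfloor\exp\min\{\eta^2k/128,\ c_2K^{-5}/\kappa\}\Big\rfloor,\qquad\bar h=\kappa H,\qquad\lambda=\log(1/\bar h).$$
If the constant $C$ in the theorem is large, then Lemma 1 applies, $H\ge\eta^{-2}$, and
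$$K^{-5}\min\{1,\kappa k\}\lesssim\bar h\le c_2K^{-5}. \tag{11}$$

Let $n_*$ be the first index with $s_n\ge10^3H\lambda^2$, or $n_*=N$ if there is none. By (5),
$$h_*:=\max_{n<n_*}h_n\lesssim\bar h\lambda^2,$$
which we can make as small as we like.

Fix weights $w$ and a vector $f\in\{0,1\}^M$. Let $u_n=\sum_ip_if_i$, where $p$ is the posterior at step $n$. Since $u_N\in[0,1]$ and $\mathbb E_Qu_N=u_0$,
$$\mathsf{TV}(q_S,p_{\mathsf{out}})\ge u_0-\mathbb E_Pu_N. \tag{12}$$

**Step 1: The bias of one step.** Put $v_i=x_i-m$ and
$$\Gamma=\sum_{i,j}p_ip_j(f_i-u)\langle v_i,v_j\rangle^2.$$
Since $F=\sum_{i,j}p_ip_j\langle v_i,v_j\rangle^2$, we have $|\Gamma|\le F$.

**Lemma 4.** *If $h_n$ is below a universal constant, then at every state $U_n$:*

1. *the KL divergence of the ideal transition from the DDPM transition is $O(h_n^2F_n)$;*
2. $\mathbb E_P[u_{n+1}\mid U_n]-u_n=-\tfrac12h_n^2\Gamma_n+O(h_n^{5/2}F_n)$;
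3. $\mathbb E[|m_{n+1}|^2\mid U_n]-|m_n|^2\ge h_nF_n/2$ *under both $P$ and $Q$.*

**Step 2: Passing to the ideal chain.** Let $A_n=\sum_{n\le j<n_*}h_jF_j$. Part 3 gives $\mathbb E[A_n\mid U_n]\lesssim1$ under both laws. Hence
$$\mathbb EA_0^2\le2\sum_n\mathbb E[h_nF_nA_n]\lesssim1.$$
By part 1, $\mathsf{KL}(Q\|P)\lesssim h_*$ for the paths up to step $n_*$. The same bound holds when both chains start from a common state at any intermediate step.

Let $\mathcal G=\sum_{n<n_*}h_n^2\Gamma_n$, so that $|\mathcal G|\le h_*A_0$. The squared Hellinger distance is at most the KL divergence, so Cauchy–Schwarz gives
$$|\mathbb E_P\mathcal G-\mathbb E_Q\mathcal G|\le\sqrt{\mathsf{KL}(Q\|P)}\,\big(2\mathbb E_P\mathcal G^2+2\mathbb E_Q\mathcal G^2\big)^{1/2}\lesssim h_*^{3/2}.$$
Summing part 2 over $n<n_*$, we obtain
$$u_0-\mathbb E_Pu_{n_*}=\tfrac12\mathbb E_Q\mathcal G+O(h_*^{3/2}). \tag{13}$$

**Step 3: The late steps.** Suppose $n_*<N$. The steps before $n_*$ contain $\lceil3\lambda\rceil$ consecutive blocks, each of length at least $8H+200\lambda$.

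Start a block from any state. By (6), at its end $\mathbb E_Q[1-\max_ip_i]\le\bar h^{25}$. So with $Q$-probability at least $0.9$, some vertex has $\psi\le\bar h^{22}$. By Step 2 and Pinsker's inequality, this has $P$-probability at least $1/2$.

Except with probability $2^{-3\lambda}\le\bar h^2$, the DDPM therefore reaches such a state by step $n_*$. Apply Lemma 2 at the first such step, with $\omega=\bar h^2$. It gives
$$\mathbb E_P|u_N-u_{n_*}|\lesssim\bar h^2. \tag{14}$$

**Step 4: Choosing the weights.** It remains to make the leading term large.

**Lemma 5.** *There are weights $w$ and $f\in\{0,1\}^M$ with $\mathbb E_Q\mathcal G\ge c\bar h/K^2$, where $c$ does not depend on $c_2$.*

Combine (12)–(14) with $h_*^{3/2}\lesssim\bar h^{1.4}$ to get
$$\mathsf{TV}(q_S,p_{\mathsf{out}})\ge c\bar hK^{-2}-C\bar h^{1.4}.$$
By (11), the second term is at most half of the first when $c_2$ is small. The lower bound in (11) completes the proof. ∎

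## 5 Discussion

Up to logarithmic factors, metric entropy determines the worst-case iteration complexity of the DDPM on each support. A substantially better guarantee must use information about the distribution beyond its support, or change the sampler. The second route does work: the adaptive sampler of Chen et al. (2026) needs only $\widetilde O(\sqrt k)$ sufficiently accurate score evaluations.

Several questions remain open.

- Our schedules may depend on the support but not on the target. The random target of Theorem 1 defeats each admissible schedule with high probability, but we have not shown that one realization defeats all of them.
- We have not removed the balance condition from Theorem 2.
- Corollary 1 leaves a gap of one logarithm, which reflects how errors from different scales combine.

## A Proofs of the main lemmas

### A.1 Proof of Lemma 1

Let $k'=k/2$, and choose $\rho$ with $\min\{\mathsf{Ent}(\rho),S\rho^2\}\ge k'$. Measure lengths in units of $\rho$. There is a set $\mathcal P\subseteq\mathcal X$ inside a unit ball, with $e^{k'}\le|\mathcal P|\le2e^{k'}$ and pairwise distances above $1/2$.

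Let $z$ be a global maximizer of
$$g(z)=\sum_{x\in\mathcal P}e^{-k'|x-z|^2/2}.$$
Evaluating $g$ at the center of the ball shows that $g(z)\ge e^{k'/2}$. Define the probability measure $\nu(x)=e^{-k'|x-z|^2/2}/g(z)$.

The inequality $g(z+v)\le g(z)$ says exactly that $\mathbb E_\nu e^{k'\langle x-z,v\rangle}\le e^{k'|v|^2/2}$. Hence, for every unit vector $e$,
$$\nu\big(|\langle x-z,e\rangle|>t\big)\le2e^{-k't^2/2}.$$

At most one point has $|x-z|\le1/4$, and its mass is at most $e^{-k'/2}$. The points with $|x-z|>2$ have total mass at most $2e^{-3k'/2}$. The remaining points are covered by at most $5/\eta$ shells $\{r^2\le|x-z|^2\le(1+\eta)r^2\}$ with $r\ge1/4$. One of these shells has mass at least $\eta/10$.

Choose points from this shell greedily. After choosing $x$, delete every $x'$ with $|\langle x'-z,x-z\rangle|>\eta r^2$, which includes $x$ itself. Each round removes mass at most $2e^{-k'\eta^2/33}$. We thus obtain at least $(\eta/20)e^{k'\eta^2/33}\ge e^{\eta^2k/128}$ points that satisfy (4).

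In the original units, $Sr^2\ge S\rho^2/16\ge k/32$. Also $r\le2R$, since two chosen points are at least $r$ apart. ∎

### A.2 Proof of Lemma 2

Interpolate the chain by freezing its drift on each $[s_n,s_{n+1})$. By (4),
$$\mathrm d\ell_j=b_j\,\mathrm ds+\langle x_j,\mathrm dB\rangle,\qquad\big|b_j-p_j(s_n)+\tfrac12\big|\le2\eta. \tag{15}$$
If a step starts with $\psi\le1/10$, then $b_j-b_i\le-9/11+4\eta\le-0.8$ for all $j\ne i$.

Apply Itô's formula to $\log\psi=\log\sum_{j\ne i}(w_j/w_i)e^{\alpha(\ell_j-\ell_i)}$. During such a step, its drift is at most $-0.8\alpha+\alpha^2(1+\eta)/2\le-0.29$, and its quadratic variation grows at rate at most $3$.

Since $-0.029+0.015+0.01<0$, the process $(\psi e^{(s-s_n)/10})^{1/10}$ is a supermartingale up to the first grid point at which it exceeds $\omega^{1/10}$. The maximal inequality gives the claim. ∎

### A.3 Proof of Lemma 3

Extend the grid beyond $S$ by unit steps, and use the interpolation (15). For $\gamma>0$, let
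$$\Phi_\gamma(\ell)=\gamma^{-1}\log\sum_ie^{\gamma\ell_i}.$$
Let $p^\gamma=\nabla\Phi_\gamma$, and let $V^\gamma$ be the trace of the covariance of $\sum_ip_i^\gamma\delta_{x_i}$. By (4),
$$\max\big\{1-\max_ip_i^\gamma-2\eta,\ \tfrac12(1-\max_ip_i^\gamma)\big\}\le V^\gamma\le1+\eta.$$
By Itô's formula, $\Phi_\gamma(\ell)$ has drift $\langle p^\gamma,b\rangle+\gamma V^\gamma/2$.

Put $\beta=100\eta$. Call a grid point *good* if some vertex has $\psi\le\epsilon^{10}/10$ there. We show that, from any state at a grid point $s$, the chain reaches a good grid point by time $C_{\epsilon,\kappa}(s+H)$ with probability at least $c_\epsilon$.

**(i) Few vertices stay near the top.** Let $a\ge s$ be the first time at which $\max_ip_i^\beta\ge\eta$. Before $a$ we also have $\max_ip_i^{\beta/2}\le\eta$. The process $\Phi_{\beta/2}-\Phi_\beta$ takes values in $[0,2H/\beta]$, and before $a$ its drift is at most
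$$5\eta+\tfrac\beta4(1+\eta)-\tfrac\beta2(1-3\eta)\le-\beta/8.$$
Hence $a\le s+32H/\beta^2$ with probability at least $1/2$.

Condition on the past at time $a$, and label the leading vertex $1$. Then $\sum_ie^{\beta(\ell_i-\ell_1)}\le1/\eta$ at time $a$, and the same holds with $\alpha$ in place of $\beta$. Let $a''$ be the first grid point after $a+1$. Let $A=A_\epsilon$ be a large constant, fixed in case (iii).

**(ii) The case $a''-a\le A$.** Put $G_i=\langle x_i,B_{a''}-B_a\rangle$. We can write $G_j=\rho_jG_1+G_j'$, where $G_j'$ is independent of $G_1$ and $|\rho_j|\le2\eta$ for $j\ne1$. The drifts differ by at most $2$. So on $\{G_1\ge0\}$, the odds against vertex $1$ satisfy
$$\mathbb E[\psi(a'')\mid G_1]\le\eta^{-1}e^{3A-G_1/2}.$$
The variance of $G_1$ is at least $1/2$, so $G_1$ exceeds any given constant with probability bounded below. By Markov's inequality, $a''$ is good with probability at least $c_\epsilon$.

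**(iii) The case $a''-a>A$.** Let $a'\in[a,a+1]$ be the later of $a$ and the grid point preceding $a''$. Put $\tau=a''-a'\ge A-1$. The drift $b$ is frozen on $[a',a'')$, so
$$\ell(a'')=\tilde\ell+G,\qquad\tilde\ell=\ell(a')+\tau b,\qquad G_i=\langle x_i,B_{a''}-B_{a'}\rangle.$$

Write $D(\ell)=\Phi_\beta(\ell)-\max_i\ell_i$. The drift of $\Phi_\beta-\ell_1$ is at most $3$, so $\mathbb ED(\ell(a'))\le\beta^{-1}\log(1/\eta)+3$. By (15), all but at most $1/\eta$ indices have $b_i\le\min_jb_j+5\eta$. Therefore
$$e^{\beta D(\tilde\ell)}\le\eta^{-1}+e^{\beta(D(\ell(a'))+5\eta\tau)},\qquad\text{and so}\qquad\mathbb ED(\tilde\ell)\le C_\epsilon+5\eta\tau.$$

Gaussian integration by parts and the convexity of $\Phi_\alpha$ give
$$\alpha\tau\,\mathbb EV^\alpha(a'')=\mathbb E\langle p^\alpha(\tilde\ell+G),G\rangle\le\mathbb E\Phi_\alpha(\tilde\ell+2G)-\mathbb E\Phi_\alpha(\tilde\ell+G).$$
By $\Phi_\alpha\le\Phi_\beta$ and Jensen's inequality, the first term on the right is at most $\mathbb E\Phi_\beta(\tilde\ell)+3\beta\tau$. The subtracted term is at least $\mathbb E\max_i\tilde\ell_i$.

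For large $A$ we conclude that $\mathbb EV^\alpha(a'')\le400\eta$. So with probability at least $1/2$ we have $1-\max_ip_i^\alpha\le1600\eta$, and then $a''$ is good.

**(iv) Conclusion.** By (5), each such attempt ends by time $C_{\epsilon,\kappa}(s+H)$. Repeat it $C_\epsilon$ times. With probability at least $1-\epsilon$, we reach a good grid point $s_n\le C_{\epsilon,\kappa}H$.

Apply Lemma 2 there with $\omega=1/10$. Except with probability $\epsilon$, we have $\bar V_j\le3\psi_j\le e^{-(s_j-s_n)/10}$ for all $j\ge n$. Group these later steps by the unit interval in which they start. Then (5) gives
$$\sum_jh_j\bar V_j\le2s_n+\sum_{l\ge0}e^{-l/10}\big(1+\kappa(s_n+l+5)\big)\le C_{\epsilon,\kappa}H.\qquad∎$$

### A.4 Proof of Lemma 4

Drop the index $n$, and mark quantities after the step by a prime. Put
$$L_i=e^{\sqrt h\langle v_i,Z\rangle-h|v_i|^2/2},\qquad\Lambda=\sum_ip_iL_i.$$
After the DDPM step, the posterior is $p_i'=p_iL_i/\Lambda$. The ideal transition has density $\Lambda$ with respect to the DDPM transition.

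We have $\mathbb EL_iL_j=e^{h\langle v_i,v_j\rangle}$ and $\sum_jp_jv_j=0$. Hence
$$\mathbb E(\Lambda-1)^2=\sum_{i,j}p_ip_j\big(e^{h\langle v_i,v_j\rangle}-1-h\langle v_i,v_j\rangle\big)\lesssim h^2F. \tag{16}$$
This proves part 1, because $\mathsf{KL}\le\chi^2$.

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). It maps $\Lambda$ at step size $3h$ to $\Lambda$ at step size $h$. So (16) also gives $\|\Lambda-1\|_4^2\lesssim h^2F$.

Let $\Lambda_f=\sum_ip_i(f_i-u)L_i$. It has mean zero, and $u'-u=\Lambda_f/\Lambda$. Two identities follow:
$$u'-u=\Lambda_f-(u'-u)(\Lambda-1),\qquad u'-u=\Lambda_f-\Lambda_f(\Lambda-1)+(u'-u)(\Lambda-1)^2.$$
The first gives $\|u'-u-\Lambda_f\|_2\lesssim h\sqrt F$. Since $\|\Lambda_f\|_2\lesssim\sqrt h$, it follows that $\|u'-u\|_2\lesssim\sqrt h$.

In the second identity, the last term has expectation $O(h^{5/2}F)$ by Cauchy–Schwarz. For the middle term,
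$$\mathbb E[\Lambda_f(\Lambda-1)]=\sum_{i,j}p_ip_j(f_i-u)\big(e^{h\langle v_i,v_j\rangle}-1\big)=\tfrac12h^2\Gamma+O(h^3F).$$
This proves part 2.

The same computation applies to the bounded vector-valued function $f_i=x_i$. In that case $\|\Lambda_f\|_2^2=hF(1+O(h))$. We obtain
$$\mathbb E_P|m'-m|^2=hF\big(1+O(\sqrt h)\big),\qquad|\mathbb E_Pm'-m|\lesssim h^2F.$$
These give part 3 under $P$. Under $Q$, part 3 follows from (2). ∎

### A.5 Proof of Lemma 5

Let $W_1,\dots,W_M$ be independent. Each has density $(\eta/H)y^{-2}$ on $[M^{0.9},M]$ and equals $1$ with the remaining probability. Then $\mathbb EW_i\le2$. Take $w_i=W_i/\sum_jW_j$ and $f_i=\mathbf 1\{W_i>1\}$.

We have $\Gamma=\sum_ip_if_i\gamma_i$, where $\gamma_i=v_i^\top\Sigma v_i-F$. By Bayes' rule, $\mathbb E_Q\Gamma=\sum_iw_if_i\,\mathbb E[\gamma_i\mid X=x_i]$. At SNR $s$, it follows that
$$\mathbb E_W\Big[\frac{\sum_jW_j}{M}\,\mathbb E_Q\Gamma\Big]=\frac\eta H\,\Theta(s),\qquad\Theta(s):=\mathbb E\int_{0.9H}^H\gamma_J\,\mathrm d\theta. \tag{17}$$
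Here $J$ is a uniform index, $U=sx_J+\sqrt sZ$ and $W_J=e^\theta$. The other weights keep their law and are independent of $(J,Z)$. By (17), it suffices to prove
$$\sum_{n<n_*}h_n^2\,\Theta(s_n)\gtrsim\bar hH/K. \tag{18}$$

**(i) Integrating out $\theta$.** Let $\tilde m$ and $\tilde\Sigma$ be the mean and covariance of the posterior conditioned on $X\ne x_J$. They do not depend on $\theta$. Put $\tilde F=\|\tilde\Sigma\|_{\mathrm F}^2$ and $\Delta=x_J-\tilde m$, so that $1-3\eta\le|\Delta|^2\le3$.

The posterior probability of $x_J$ is
$$p=\frac1{1+e^{-\theta-\zeta}},\qquad e^{-\zeta}:=\sum_{j\ne J}W_je^{\ell_j-\ell_J}.$$
From $v_J=(1-p)\Delta$ and $\Sigma=(1-p)\tilde\Sigma+p(1-p)\Delta\Delta^\top$, we get
$$\gamma_J=(1-p)^2\big[p(1-2p)|\Delta|^4+(1-3p)\Delta^\top\tilde\Sigma\Delta-\tilde F\big]. \tag{19}$$

Let $p_-$ and $p_+$ be the values of $p$ at $\theta=0.9H$ and $\theta=H$. Define $\phi(p)=\int_0^p(1-y)(1-2y)\,\mathrm dy$. We integrate (19) using $\mathrm dp=p(1-p)\,\mathrm d\theta$. For the middle term, we use $1-3p\ge-3p$ and $0\le\Delta^\top\tilde\Sigma\Delta\lesssim H^{-1}+H\tilde F$. This gives
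$$\int_{0.9H}^H\gamma_J\,\mathrm d\theta\ \ge\ |\Delta|^4\big(\phi(p_+)-\phi(p_-)\big)-C\big(H^{-1}+H\tilde F\big). \tag{20}$$
The bias comes from the fact that $\phi(1)-\phi(0)=1/6$ is positive.

**(ii) Locating the collapse.** We have
$$\ell_j-\ell_J=-\tfrac s2|x_j-x_J|^2+\sqrt s\langle x_j-x_J,Z\rangle.$$
Condition on $J$ and on $G=\sqrt s\langle x_J,Z\rangle$. By (4), $\mathbb E[e^{-\zeta}\mid J,G]\le2e^{H-0.49s+2|G|}$. Splitting according to whether $|G|\le0.01s$, we find
$$\mathbb E(1-p)\le2e^{-cs}+2e^{H-\theta-0.47s}. \tag{21}$$

For the other direction, let $\hat p$ be the posterior under uniform weights. By Jensen's inequality,
$$\log\hat p_J\le-H+\ell_J-M^{-1}\sum_j\ell_j.$$
Given $J$, the variable $\ell_J-M^{-1}\sum_j\ell_j$ is Gaussian, with mean at most $1.01s$ and variance at most $3s$. Consequently,
$$\mathbb E\sum_j\hat p_j^2=\mathbb E\hat p_J\le e^{-H/5}\qquad\text{for }s\le0.31H. \tag{22}$$

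For $s\le0.08H$, the same Gaussian bound gives $\hat p_J\le e^{-0.91H}$ except with probability $e^{-cH}$. Since all $W_j\ge1$, we have $e^\zeta\le\hat p_J/(1-\hat p_J)$. So on this event $p_-\le2e^{-0.01H}$.

By (21), $\mathbb E(1-p_+)\lesssim e^{-cH}$ for $s\ge0.04H$. As $H\ge\eta^{-2}$ is large,
$$\mathbb E\big[|\Delta|^4(\phi(p_+)-\phi(p_-))\big]\ge1/7\qquad\text{for }s\in[0.04H,0.08H]. \tag{23}$$

**(iii) The first term of (20) at other times.** The function $\phi$ increases on $[0,1/4]$, and $\phi\ge\phi(1/4)=1/6$ on $[1/4,1]$. So $\phi(p_+)\ge\phi(p_-)$ whenever $p_-\le1/4$. Since $|\phi'|\le1$, in all cases
$$\phi(p_+)-\phi(p_-)\ge-4p_-(1-p_-).$$
As $Z$ moves in the direction of $x_J$, the variable $\zeta$ increases at rate $\sqrt s\langle\Delta,x_J\rangle/|x_J|\ge\sqrt s/2$. Its density is therefore at most $s^{-1/2}$, and so
$$\mathbb E[p_-(1-p_-)]\le\min\{1,s^{-1/2}\}. \tag{24}$$

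**(iv) The remaining vertices.** Let $\hat m$ and $\hat F$ refer to $\hat p$. For $j\ne J$, put
$$\hat v_j=x_j-\hat m,\qquad r_j=\frac{\hat p_j}{1-\hat p_J},\qquad a_j=\min\{1,W_jr_j\}.$$
Since $\sum_{j\ne J}W_jr_j\ge1$, the conditioned posterior gives mass at most $a_j$ to $x_j$. Hence $\tilde\Sigma\preceq\sum_{j\ne J}a_j\hat v_j\hat v_j^\top$, and
$$\tilde F\le\sum_{j,l\ne J}a_ja_l\langle\hat v_j,\hat v_l\rangle^2.$$

Given $(J,U)$, the $a_j$ are independent, with $\mathbb Ea_j\le2r_j$ and $\mathbb Ea_j^2\le r_j^2+2\eta r_j/H$. On $\{\hat p_J\le1/2\}$, this yields $\mathbb E_W\tilde F\le16\hat F+C\eta/H$. On the complement we use $\tilde F\lesssim1$ and (22).

Now apply part 3 of Lemma 4 to the ideal chain with uniform weights. Since $|\hat m|^2\le\eta+\sum_j\hat p_j^2$, it gives $\sum_{s_n\le0.3H}h_n\mathbb E\hat F_n\le2(\eta+e^{-H/5})$. Altogether,
$$\sum_{s_n\le0.3H}h_n\,\mathbb E\tilde F_n\lesssim\eta+He^{-H/5}\lesssim\eta. \tag{25}$$

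**(v) Summing over the steps.** For $s>0.3H$, (19) and (21) give $|\Theta(s)|\lesssim He^{-cs}$. These steps contribute $O(\kappa H)=O(\bar h)$ to the sum in (18). All earlier steps have $h_n\le\bar h$. Combining (20) with (23)–(25), we get
$$\sum_{n<n_*}h_n^2\,\Theta(s_n)\ \ge\ \frac17\sum_{s_n\in[0.04H,\,0.08H]}h_n^2\ -\ C\bar h\big(1+\sqrt H+\eta H\big).$$

At most $K/\kappa$ steps start in $[0.04H,0.08H]$, and their lengths add up to at least $0.03H$. By Cauchy–Schwarz, the first term is at least $c\bar hH/K$. Since $H\ge\eta^{-2}$, the second is at most $C\bar h\eta H=Cc_1\bar hH/K$. Taking $c_1$ small proves (18). ∎

## B Proof of Proposition 1

We use the density comparison of Li and Yan (2024b). By the triangle inequality and data processing, it suffices to add up the errors of the individual steps, each started from the correct marginal. The computation in (16) shows that the first step contributes $O(s_1R^2)=O(\kappa)$.

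Fix $n\ge1$, and write $s=s_n$ and $h=h_n$. The map $T(u)=u+hm_s(u)$ is a diffeomorphism with Jacobian $I+h\Sigma$. Let $g$ be the density of $(s+h)X+\sqrt sZ$. Adding $\mathcal N(0,hI)$ noise to $g$ gives $q_{s+h}$, so the error of the step is at most $\mathsf{TV}(T_\#q_s,g)$.

By Jensen's inequality,
$$\frac{g(Tu)}{q_s(u)}=\mathbb E\Big[e^{\frac hs\langle u-sX,X-m\rangle-\frac{h^2}{2s}|X-m|^2}\ \Big|\ U=u\Big]\ge e^{-hV-h^2V/(2s)}.$$
It follows that
$$\mathsf{TV}(T_\#q_s,g)\le\mathbb E\Big[hV-\log\det(I+h\Sigma)+\frac{h^2V}{2s}\Big].$$
Let $e_n=\mathbb E_QV_n$. By (2) and the inequality $y-\log(1+y)\le y^2/(1+y)$, the right side is at most $h_n(e_n-e_{n+1})+\kappa h_ne_n/2$.

Let $\mathcal I$ be the mutual information between $X$ and $SX+\sqrt SZ$. The function $s\mapsto\mathbb E_{q_s}V$ is non-increasing, and its integral over $[0,S]$ is $2\mathcal I$ (Guo et al., 2005). Summation by parts gives
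$$\sum_{n\ge1}h_n(e_n-e_{n+1})\le\kappa\sum_{n\ge1}s_n(e_n-e_{n+1})\le2\kappa\mathcal I,\qquad\text{and then}\qquad\sum_{n\ge1}h_ne_n\le4\mathcal I.$$
Hence $\mathsf{TV}(q_S,p_{\mathsf{out}})\lesssim\kappa(1+\mathcal I)$.

Finally, comparing $q_S$ with the uniform Gaussian mixture on a $\rho$-net gives $\mathcal I\le\log N^{\mathsf{cover}}(\rho)+S\rho^2/2$. Take $\rho^2=(k+1)/S$ and use (3). ∎
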